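\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{A Short Convergence Proof for Weighted Random Walk Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In random walk stochastic gradient descent (SGD), one model travels through a graph and is trained on the data of each node it visits. Ayache and El Rouayheb showed that, for smooth convex losses, a walk weighted by the gradient-Lipschitz constants converges in the mean, at rate $O(1/k^{1-q})$ for step sizes $1/k^q$. We give a short, self-contained proof of both statements, with explicit constants. The obstacle is that the model and the active node are dependent. The usual remedies are to delay the model by a mixing time or to solve a Poisson equation. We instead write the vector of local losses as the sum of its increments and apply the Markov property to each increment at the time it was created. What remains is the textbook analysis of SGD. The proof also removes a logarithmic factor from the step size condition.
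\end{abstract}

\section{Introduction}
We study a learning problem whose data is spread over the nodes of a graph, with no server to coordinate them. Random walk SGD solves it by circulating a single model. The node holding the model takes a gradient step on its own loss and then offers the model to a neighbor. Ayache and El Rouayheb \cite{AE} designed this walk to imitate importance sampling. Their main theorem \cite[Theorem~2]{AE} says that the algorithm converges, and bounds its rate through the average of the local smoothness constants rather than the largest one.

If the nodes were sampled independently, the proof would take a few lines. On a walk, the current model carries information about the current node, so the sampled loss is a biased estimate of the global loss. The purpose of this paper is to show that one identity suffices to control this bias.

\subsection{Previous work}
The closest works are \cite{AE}, \cite{SSY} and \cite{BS}. The proof in \cite{AE} combines the rescaling of Needell, Srebro and Ward \cite{NSW} with the analysis of Sun, Sun and Yin \cite{SSY}. That analysis compares the model with a delayed copy of itself, as do Ram, Nedi\'c and Veeravalli \cite{RNV} and Duchi et al.\ \cite{DAJJ}. Johansson, Rabi and Johansson \cite{JRJ} work with return times of the walk.

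A second line of work uses the Poisson equation \cite{BMP}, sometimes folded into a Lyapunov function \cite{KY,LXZ}. The shortest derivation of a rate of the present kind that we know is of this type. It is due to Biyikoglu and Srikant \cite[Theorem~4.1]{BS}, who bound the error of the averaged iterate of mirror descent, with no logarithmic loss. Even \cite{Even} treats nonconvex and strongly convex losses with a constant step size, and Liu, Dwyer and El Rouayheb \cite{LDE} adapt his method to weighted walks in the strongly convex case.

\subsection{Contributions}
We reprove Theorems~1 and~2 of \cite{AE}, including the convergence of the last iterate. The contribution is the treatment of the bias in Lemma~\ref{lem:bias}. A change made to the model at time $n$ biases the sample at time $k$ only as far as the walk remembers where it was $k-n$ steps earlier. The total bias is therefore at most the total memory of the walk times the weighted path length of the losses.

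The other ingredients are borrowed. The rescaling is from \cite{NSW}, and the one-step inequality and the spectral mixing estimate \cite{LPW} are standard. Sums of increments discounted by their age are familiar from consensus analysis \cite{RNV2} and from slowly changing policies in Markov decision processes \cite{EKM}. The fact about real sequences that gives the last iterate is known \cite{AIS}, \cite[Lemma~2]{SSY}. We prove it in two lines by passing to a power of the sequence, as is done for Barb\u{a}lat's lemma in \cite{Tao}. The privacy mechanism of \cite{AE} is a separate matter and is not discussed here.

\subsection{Organization}
Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} recalls the two algorithms, states the theorems and compares the proofs. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proof} contains the entire proof. Appendix~\ref{app:example}, which the proof does not use, gives an example concerning the constants.

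\section{Problem Description}\label{sec:problem}
\subsection{Problem Setting}
\noindent\textbf{Network Model:} The nodes $V=\{1,\dots,N\}$, $N\ge2$, form a connected undirected graph. Node $i$ has $\deg(i)$ neighbors other than itself.

\noindent\textbf{Data and Learning Objective:} Node $i$ holds a loss $f_i$. Models lie in a compact convex set $\W\subset\mathbb{R}^d$ of diameter $R$, and $w^*$ is any minimizer over $\W$ of $f=\frac1N\sum_i f_i$.

\begin{assumption}\label{as:loss}
Every $f_i$ is convex and differentiable on $\W$, and $\nabla f_i$ is $L_i$-Lipschitz there, with $L_i>0$.
\end{assumption}

We write $\inf L$, $\bar L$ and $\sup L$ for the minimum, mean and maximum of the $L_i$. The residual is $\sigma^2=\frac1N\sum_i\|\nabla f_i(w^*)\|^2$. In \cite{AE} it is maximized over the choice of $w^*$, which can only enlarge the bounds below.

\subsection{Random Walk Learning Algorithm}
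The active nodes $i_1,i_2,\dots$ form a Markov chain with transition matrix $P$ and any initial law. The initial model $w_1\in\W$ is independent of the chain.

\begin{assumption}\label{as:chain}
The matrix $P$ is irreducible and aperiodic.
\end{assumption}

Let $\pi$ be the stationary distribution and $\pi_{\min}$ its smallest entry. The rescaled losses $g_i=f_i/(N\pi(i))$ satisfy $\sum_i\pi(i)g_i=f$. With $\Pi_\W$ the Euclidean projection, the iterates and their averages are
\begin{equation}\label{eq:update}
w_{k+1}=\Pi_\W\bigl(w_k-\gamma_k\nabla g_{i_k}(w_k)\bigr),
\qquad
\bar w_k=\frac{\sum_{n\le k}\gamma_nw_n}{\sum_{n\le k}\gamma_n}.
\end{equation}
The step sizes are positive and nonincreasing, with
\begin{equation}\label{eq:steps}
\sum_k\gamma_k=\infty,\qquad S:=\sum_k\gamma_k^2<\infty .
\end{equation}
The second condition is weaker than the condition $\sum_k\gamma_k^2\ln k<\infty$ of \cite{AE,SSY}. Finally, we set
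\[
D_i=\max_{w\in\W}\|\nabla g_i(w)\|,\qquad D=\max_iD_i .
\]

\section{Decentralized Weighted Random Walk SGD}\label{sec:main}
Both algorithms of \cite{AE} run \eqref{eq:update} along a Metropolis--Hastings walk. We give the probability of moving from $i$ to a neighbor $j$. With the remaining probability, the walk stays at $i$.

\subsection{Uniform Random Walk SGD}
The first algorithm uses
\[
P_u(i,j)=\min\Bigl\{\frac1{\deg(i)},\frac1{\deg(j)}\Bigr\},
\qquad \pi(i)=\frac1N,\qquad g_i=f_i .
\]

\subsection{Weighted Random Walk SGD}
The second algorithm uses
\[
P_w(i,j)=\frac1{L_i}\min\Bigl\{\frac{L_i}{\deg(i)},\frac{L_j}{\deg(j)}\Bigr\},
\qquad \pi(i)=\frac{L_i}{N\bar L},\qquad g_i=\frac{\bar L}{L_i}f_i .
\]

\subsection{Convergence Analysis}
In both cases $\pi(i)P(i,j)$ is symmetric in $i$ and $j$, so the walk is reversible. By Assumption~\ref{as:chain}, its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. For the algorithm under consideration, put
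\[
\lambda_P=\frac{1+\max\{|\lambda_2|,|\lambda_N|\}}2\in[\tfrac12,1),
\qquad
C=D(\gamma_1R+2DS)\Bigl(4+\ln\frac1{\pi_{\min}}\Bigr).
\]

\begin{theorem}[Uniform walk]\label{thm:uniform}
Let Assumptions~\ref{as:loss} and~\ref{as:chain} and condition \eqref{eq:steps} hold. Then Uniform Random Walk SGD satisfies $\E[f(w_k)-f(w^*)]\to0$. If $\gamma_k=1/k^q$ with $\frac12<q<1$, then
\[
\E[f(\bar w_k)-f(w^*)]
=O\left(\frac{\max\bigl\{\sigma^2,\ (\sup L)^2,\ \frac1{\ln(1/\lambda_{P_u})}\bigr\}}{k^{1-q}}\right).
\]
\end{theorem}

\begin{theorem}[Weighted walk]\label{thm:weighted}
Let Assumptions~\ref{as:loss} and~\ref{as:chain} and condition \eqref{eq:steps} hold. Then Weighted Random Walk SGD satisfies $\E[f(w_k)-f(w^*)]\to0$, and
\begin{equation}\label{eq:sum}
\sum_{k=1}^\infty\gamma_k\,\E[f(w_k)-f(w^*)]
\le\frac{R^2}2+S\Bigl(\frac{\bar L}{\inf L}\sigma^2+R^2\bar L^2\Bigr)+\frac{C}{\ln(1/\lambda_{P_w})}.
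\end{equation}
If $\gamma_k=1/k^q$ with $\frac12<q<1$, then
\begin{equation}\label{eq:rate}
\E[f(\bar w_k)-f(w^*)]
=O\left(\frac{\max\bigl\{\frac{\bar L}{\inf L}\sigma^2,\ \bar L^2,\ \frac1{\ln(1/\lambda_{P_w})}\bigr\}}{k^{1-q}}\right).
\end{equation}
\end{theorem}

Both rates hold for every $k\ge1$, with implied constant $R^2/2+S(1+R^2)+C$. In \eqref{eq:sum}, the coefficients of the residual and smoothness terms depend only on $R$ and the step sizes, while that of the spectral term involves $D$. The same is true in \cite[Appendix~A]{AE}, where the spectral term carries a factor $ND^2$ and the prefactor of the mixing estimate is left unspecified. Some dependence on the losses is necessary: Appendix~\ref{app:example} shows that, for $q<2/3$, no constant depending only on the graph, $\W$ and $q$ makes \eqref{eq:rate} valid for all $k$.

\subsection{Comparison to Earlier Proofs}
The proofs share the one-step inequality of projected SGD. They differ in how they compare $\E\,g_{i_k}(w_k)$ with $\E f(w_k)$.

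The delay method \cite{AE,SSY} chooses a lag $T_k$ of order $\ln k$ and replaces $w_k$ by $w_{k-T_k}$. It then bounds the bias left after $T_k$ steps, changes the model back to $w_k$, and sums the errors over overlapping windows of varying length. Every increment inside a window is charged in full, which causes the logarithm in the step size condition.

The Poisson method \cite{BS} introduces the solution of an auxiliary equation for each model, and proves that it is bounded and Lipschitz in the model. It then splits the noise into three sums: a martingale, a remainder due to the motion of the model, and a nearly telescoping sum in which both the step size and the model vary.

Here the comparison is the identity \eqref{eq:identity}, whose terms are all bounded in the same way. It also accounts for the nonstationary start. There is no lag to tune, no auxiliary function and no summation by parts. The argument is related to the Poisson method, since summing \eqref{eq:identity} over $k$ would produce a weighted form of the series that solves the Poisson equation. By taking absolute values first, we never have to work with that series. The price is that periodic chains, which \cite{BS} covers and Assumption~\ref{as:chain} excludes, are left out.

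\section{Conclusion}\label{sec:conclusion}
The convergence theorems for uniform and weighted random walk SGD follow from the usual analysis of SGD once each increment of the losses is conditioned at its own time. Smoothness enters only in \eqref{eq:moment}, and reversibility only in Lemma~\ref{lem:tau}. The same proof therefore applies to any irreducible aperiodic walk, with the quantity $\tau$ defined below in place of its spectral bound.

\begin{thebibliography}{99}
\bibitem{AE} G.~Ayache and S.~El Rouayheb, ``Private weighted random walk stochastic gradient descent,'' arXiv:2009.01790, 2020.
\bibitem{SSY} T.~Sun, Y.~Sun, and W.~Yin, ``On Markov chain gradient descent,'' in \emph{NeurIPS}, 2018.
\bibitem{BS} Y.~A. Biyikoglu and R.~Srikant, ``Non-ergodic Markovian mirror descent with unbounded noise,'' arXiv:2610.34433, 2026.
\bibitem{NSW} D.~Needell, N.~Srebro, and R.~Ward, ``Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm,'' in \emph{NIPS}, 2014.
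\bibitem{RNV} S.~S. Ram, A.~Nedi\'c, and V.~V. Veeravalli, ``Incremental stochastic subgradient algorithms for convex optimization,'' \emph{SIAM J. Optim.}, vol.~20, pp.~691--717, 2009.
\bibitem{DAJJ} J.~C. Duchi, A.~Agarwal, M.~Johansson, and M.~I. Jordan, ``Ergodic mirror descent,'' \emph{SIAM J. Optim.}, vol.~22, pp.~1549--1578, 2012.
\bibitem{JRJ} B.~Johansson, M.~Rabi, and M.~Johansson, ``A randomized incremental subgradient method for distributed optimization in networked systems,'' \emph{SIAM J. Optim.}, vol.~20, pp.~1157--1170, 2009.
\bibitem{BMP} A.~Benveniste, M.~M\'etivier, and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{KY} H.~J. Kushner and G.~G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.
\bibitem{LXZ} X.~Liu, Z.~Xie, and S.~Zhang, ``Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift,'' arXiv:2605.07104, 2026.
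\bibitem{Even} M.~Even, ``Stochastic gradient descent under Markovian sampling schemes,'' in \emph{ICML}, 2023.
\bibitem{LDE} Z.~Liu, M.~Dwyer, and S.~El Rouayheb, ``Decentralized learning via random walk with jumps,'' arXiv:2604.12260, 2026.
\bibitem{LPW} D.~A. Levin, Y.~Peres, and E.~L. Wilmer, \emph{Markov Chains and Mixing Times}. American Mathematical Society, 2009.
\bibitem{RNV2} S.~S. Ram, A.~Nedi\'c, and V.~V. Veeravalli, ``Distributed stochastic subgradient projection algorithms for convex optimization,'' arXiv:0811.2595, 2008.
\bibitem{EKM} E.~Even-Dar, S.~M. Kakade, and Y.~Mansour, ``Online Markov decision processes,'' \emph{Math. Oper. Res.}, vol.~34, pp.~726--736, 2009.
\bibitem{AIS} Ya.~I. Alber, A.~N. Iusem, and M.~V. Solodov, ``On the projected subgradient method for nonsmooth convex optimization in a Hilbert space,'' \emph{Math. Program.}, vol.~81, pp.~23--35, 1998.
\bibitem{Tao} G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~42, p.~698, 1997.
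\end{thebibliography}

\appendices

\section{Proof of Theorems~\ref{thm:uniform} and~\ref{thm:weighted}}\label{app:proof}
We begin with two facts about the walk. For $x\in\mathbb{R}^N$, write $\pi x=\sum_j\pi(j)x(j)$. The memory of the walk is measured by
\[
\rho_t=\max_{\|x\|_\infty\le1}\ \max_i\,\bigl|(P^tx)(i)-\pi x\bigr|,
\qquad
\tau=\sum_{t=0}^\infty\rho_t .
\]

\begin{lemma}[Total bias]\label{lem:bias}
Let $X_0=0$, and for $n\ge1$ let $X_n\in\mathbb{R}^N$ be a bounded random vector determined by $w_1,i_1,\dots,i_n$. Then
\[
\sum_{k\ge1}\gamma_k\bigl|\E[X_k(i_k)-\pi X_k]\bigr|
\le\tau\sum_{n\ge1}\gamma_n\,\E\|X_n-X_{n-1}\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\Delta_n=X_n-X_{n-1}$, so that $X_k=\sum_{n\le k}\Delta_n$. Given $w_1,i_1,\dots,i_n$, the vector $\Delta_n$ is fixed and $i_k$ has law $P^{k-n}(i_n,\cdot)$. Hence
\begin{equation}\label{eq:identity}
\E[X_k(i_k)-\pi X_k]=\sum_{n=1}^k\E\bigl[(P^{k-n}\Delta_n)(i_n)-\pi\Delta_n\bigr].
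\end{equation}
The $n$th term is at most $\rho_{k-n}\E\|\Delta_n\|_\infty$ in absolute value. Multiply by $\gamma_k$, use $\gamma_k\le\gamma_n$, and sum over $k$.
\end{proof}

\begin{lemma}[Standard spectral estimate]\label{lem:tau}
For reversible $P$, we have $\tau\le\dfrac{4+\ln(1/\pi_{\min})}{\ln(1/\lambda_P)}$.
\end{lemma}

\begin{proof}
The matrix $P$ is self-adjoint on $L^2(\pi)$. So for $\|x\|_\infty\le1$,
\[
\sqrt{\pi(i)}\,\bigl|(P^tx)(i)-\pi x\bigr|\le\|P^t(x-\pi x)\|_{L^2(\pi)}\le\lambda_P^t .
\]
As also $\rho_t\le2$, we get $\rho_t\le2\min\{1,\pi_{\min}^{-1/2}\lambda_P^t\}$. Therefore
\[
\tau\le2+2\int_0^\infty\min\{1,\pi_{\min}^{-1/2}\lambda_P^t\}\,dt
=2+\frac{2+\ln(1/\pi_{\min})}{\ln(1/\lambda_P)} .
\]
The claim follows because $\ln(1/\lambda_P)\le\ln2<1$.
\end{proof}

We now prove Theorem~\ref{thm:weighted}. Let $e_k=\E[f(w_k)-f(w^*)]\ge0$, and for $k\ge1$ define
\[
X_k(j)=g_j(w_k)-g_j(w^*)-\tfrac12\gamma_kD_j^2,\qquad j\in V .
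\]

\noindent\textbf{Along the walk:} We have
\begin{align*}
\|w_{k+1}-w^*\|^2
&\overset{(a)}{\le}\|w_k-w^*\|^2-2\gamma_k\langle\nabla g_{i_k}(w_k),w_k-w^*\rangle+\gamma_k^2D_{i_k}^2\\
&\overset{(b)}{\le}\|w_k-w^*\|^2-2\gamma_kX_k(i_k),
\end{align*}
where (a) holds because $\Pi_\W$ is nonexpansive, and (b) because $g_{i_k}$ is convex. Summing gives, for every $T$,
\begin{equation}\label{eq:walk}
\sum_{k\le T}\gamma_kX_k(i_k)\le R^2/2 .
\end{equation}

\noindent\textbf{Under the stationary law:} Assumption~\ref{as:loss} gives $D_j\le\frac{\bar L}{L_j}\|\nabla f_j(w^*)\|+R\bar L$. Using $\frac12(a+b)^2\le a^2+b^2$ and $\pi(j)=L_j/(N\bar L)$, we obtain
\begin{equation}\label{eq:moment}
e_k-\E[\pi X_k]=\frac{\gamma_k}2\sum_j\pi(j)D_j^2
\le\gamma_k\Bigl(\frac{\bar L}{\inf L}\sigma^2+R^2\bar L^2\Bigr).
\end{equation}

\noindent\textbf{The difference:} Each $g_j$ is $D$-Lipschitz on $\W$, and $\|w_{k+1}-w_k\|\le D\gamma_k$. Thus
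\[
\|X_1\|_\infty\le DR+\tfrac12D^2\gamma_1,\qquad
\|X_{k+1}-X_k\|_\infty\le\tfrac32D^2\gamma_k .
\]
Lemmas~\ref{lem:bias} and~\ref{lem:tau} give
\begin{equation}\label{eq:difference}
\sum_{k\le T}\gamma_k\,\E[\pi X_k-X_k(i_k)]\le\tau D(\gamma_1R+2DS)\le\frac{C}{\ln(1/\lambda_{P_w})}.
\end{equation}
Multiply \eqref{eq:moment} by $\gamma_k$ and sum over $k\le T$. Adding \eqref{eq:difference} and the expectation of \eqref{eq:walk}, and letting $T\to\infty$, proves \eqref{eq:sum}.

\noindent\textbf{Rate:} By convexity, $\E[f(\bar w_k)-f(w^*)]\le\sum_{n\le k}\gamma_ne_n\big/\sum_{n\le k}\gamma_n$. For $\gamma_n=1/n^q$, the denominator is at least $k^{1-q}$. Since $1/\ln(1/\lambda_{P_w})\ge1$, the bound \eqref{eq:sum} gives \eqref{eq:rate} with the stated constant.

\noindent\textbf{Last iterate:} The function $f=\sum_j\pi(j)g_j$ is $D$-Lipschitz, so $|e_{k+1}-e_k|\le D^2\gamma_k$ and
\[
|e_{k+1}^2-e_k^2|\le2D^2\gamma_ke_k+D^4\gamma_k^2 .
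\]
The right side is summable by \eqref{eq:sum}, so $e_k^2$ converges, and hence so does $e_k$. The limit is $0$, because $\sum_k\gamma_ke_k<\infty$ while $\sum_k\gamma_k=\infty$. This proves Theorem~\ref{thm:weighted}.

Assumption~\ref{as:loss} remains true when every $L_i$ is replaced by $\sup L$. With that choice the weighted algorithm is the uniform one, and Theorem~\ref{thm:weighted} gives Theorem~\ref{thm:uniform}. \hfill$\square$

\section{The Implied Constant Depends on the Losses}\label{app:example}
Fix $\frac12<q<\frac23$ and $\gamma_k=1/k^q$. Take the path $1-2-3$ with a uniform initial node, and $\W=[0,1]^2$ with coordinates $w=(u,v)$. For an integer $m\ge2$, let $L_1=L_3=\sqrt m$, $L_2=1/\sqrt m$ and
\[
f_1=\tfrac{L_1}2(u^2+v^2)+u,\qquad
f_2=\tfrac{L_2}2v^2,\qquad
f_3=\tfrac{L_3}2v^2-u .
\]
Then $w^*=0$, $\sigma^2=\frac23$ and $f(w)-f(w^*)\ge\sqrt m\,u^2/6$. The weighted walk leaves an end node with probability $\frac1{2m}$, and moves from the middle to each end with probability $\frac12$. Its eigenvalues are $1$, $1-\frac1{2m}$ and $-\frac1{2m}$. So $\lambda_{P_w}=1-\frac1{4m}$, and the maximum in \eqref{eq:rate} is at most $4m$.

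Let $k=\lfloor m^{1/q}\rfloor$, so that $\gamma_n\ge1/m$ for $n\le k$. At any time, the walk is at node $2$ with probability at most $\frac13$. By symmetry, it is at node $3$ with probability at least $\frac13$. For $m<n\le k$, the event $i_{n-m}=\dots=i_{n-1}=3$ therefore has probability at least $\frac13(1-\frac1{2m})^{m-1}\ge\frac16$. Since $\bar L/L_3\ge\frac23$, each of these $m$ updates raises $u$ by at least $\frac2{3m}$ or sets it to $1$. Thus $u_n\ge\frac23$ on this event, and $\E u_n\ge\frac19$.

As $m\to\infty$ we have $m/k\to0$, so the first $m$ iterates carry a vanishing share of the weight in $\bar w_k$. For large $m$, this gives $\E\bar u_k\ge\frac1{10}$, and by Jensen's inequality
\[
\E[f(\bar w_k)-f(w^*)]\ge\frac{\sqrt m}{600},
\qquad\text{whereas}\qquad
\frac{4m}{k^{1-q}}\sim4m^{2-1/q}=o(\sqrt m).
\]
Hence a constant that makes \eqref{eq:rate} valid for all $k$ must grow with $m$, although the graph, $\W$ and $q$ are fixed.

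\end{document}
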